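\documentclass[twoside,11pt]{article}
\usepackage[abbrvbib, preprint]{jmlr2e}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\firstpageno{1}

\begin{document}

\title{The Exact Memory Capacity of Brownian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
A network with Lipschitz activations and $P$ parameters cannot fit arbitrary real labels on more than $P$ inputs. We determine what replaces this bound for the activation $\mathrm{ReLU}+\alpha W$ of Nagaraj and Hickok, where $W$ is a fixed Brownian sample path. Count each parameter $2^b$ times, where $b$ is the number of Brownian layers between it and the output, and let $Q$ be the total. First, we show that a fully connected network of Brownian neurons almost surely fits \emph{every} real labeling of $Q-1$ inputs in general position, and only a null set of labelings of $Q$ inputs. Its memory capacity is thus exactly $Q-1$, at every depth and for all widths. In particular, a chain of $L$ neurons has $2L+2$ parameters and capacity $2^{L+2}-3$. Second, we characterize the input sets, in general position or not, on which almost every labeling can be fitted. Finally, we prove the same capacity formula for any placement of Brownian layers in a $\tanh$ network. Beyond capacity, the attainable labelings form a set of Hausdorff dimension exactly $Q$.
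\end{abstract}

\section{Introduction}\label{sec:intro}
Deep neural networks are routinely trained until they fit their data exactly, and the number of data points that an architecture can fit is one of its basic characteristics. For real labels this number, the memory capacity, obeys a simple constraint. If the activations are locally Lipschitz, then so is the map from the $P$ parameters to the outputs on $n$ inputs. Its range has Hausdorff dimension at most $P$, and the capacity is at most $P$ (see for example \citealt{dym}).

\citet{brownne} introduced neurons to which this argument does not apply. Their activation is $\mathrm{ReLU}+\alpha W$, with $W$ a Brownian sample path, and they train it using nonlocal directional derivatives. They hypothesize that such neurons prevent overfitting, and they study empirically where in a network the neurons should be placed. We ask the underlying question: \emph{how many data points can a Brownian network fit exactly, and how does the answer depend on the placement of its Brownian layers?} We take the activation as it is defined there, with the path drawn once and then fixed. The experiments of \citet{brownne} sample marginal values instead of simulating a path, and that is a different model.

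\subsection{Memory capacity and irregular activation functions}
Memory capacity goes back to \citet{cover} and \citet{baum}. Lower bounds of roughly the order of $P$ were proved for threshold and ReLU networks by \citet{yun}, \citet{bubeck} and \citet{vershynin}. For real labels and general smooth activations, \citet{mt} determine the capacity of two-layer networks up to a factor of about two, and \citet{madden} determines the number of neurons that a deep network needs up to a factor of two. \citet{mt} remark that their upper bound assumes smoothness only in order to exclude space-filling maps. As we shall see, Brownian networks are space-filling.

More than $P$ points can be fitted when less is required. For separated inputs and finitely many label values, about $\sqrt n$ parameters suffice \citep{vardi}, and \citet{yang} describe the trade-off between width and depth. The activations of \citet{maiorov} and \citet{yarotsky} allow a network of fixed size to \emph{approximate} every continuous function. Neither line of work gives exact interpolation of arbitrary real labels on more than $P$ points.

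\subsubsection{Ranges of random fields}
Brownian motion in two or more dimensions doubles Hausdorff dimension \citep{kaufman}. For a large class of Gaussian fields with H\"older exponents $H_j$, the critical dimension of the range is $\sum_j 1/H_j$ \citep{xiao}, and our $Q$ is this index. Below the critical dimension, one obtains interior points from local nondeterminism and continuous occupation densities \citep{berman,pitt,geman}. At the critical dimension one covers the parameter space using scales of unusually small oscillation \citep{talagrand,dmx,hakiki}. We use both strategies.

Those theorems do not apply here. With two or more Brownian layers the field is not Gaussian, its coordinates are dependent, and the later parameters act along random directions that can degenerate. Roughness that compounds under composition is known for iterated Brownian motion \citep{burdzy}, and for certain infinitely wide random networks as functions of their \emph{input} \citep{dilillo}. Our object is a finite network as a function of its \emph{parameters}.

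\subsection{Summary of Contributions and Paper Organization}
Section \ref{sec:theory} defines $Q$ and shows that the capacity is less than $Q$ for every architecture. Section \ref{sec:frames} gives a linear-algebraic criterion for the range to contain a ball. Its proof rests on a negative moment estimate that passes from layer to layer without loss in the exponent. Section \ref{sec:capacity} deduces the exact capacity of fully Brownian networks, the characterization for arbitrary inputs, and the placement formula. To our knowledge, the capacity of general deep architectures for real labels has previously been determined only up to constant factors, and only for activations whose capacity is at most $P$. Section \ref{sec:examples} contains examples. All proofs are in Appendix \ref{sec:proofs}.

\section{Brownian Networks}\label{sec:theory}
\subsection{Notation and Review}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, $\vol$ for Lebesgue measure, $\dim_H$ for Hausdorff dimension and $\I$ for indicators. Points of $\R^d$ are in \emph{general position} if any $d+1$ or fewer of them are affinely independent. Brownian motions are standard and two-sided.

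Fix $\alpha>0$ and a Lipschitz function $\sigma:\R\to\R$, such as ReLU or $\tanh$. A \emph{block} is a fully connected network with biases, hidden activation $\sigma$ and an affine last layer. A block without hidden layers is an affine map. A Brownian network has $L\ge1$ Brownian layers, of widths $m_1,\dots,m_L$, lying between blocks
\[
f_\ell(\theta_\ell,\cdot):\R^{m_{\ell-1}}\to\R^{m_\ell},\qquad \theta_\ell\in\R^{P_\ell},\qquad \ell\in[L+1],
\]
where $m_0=d$ and $m_{L+1}=1$. The network is \emph{fully Brownian} if all blocks are affine, in which case $P_\ell=m_\ell(m_{\ell-1}+1)$. Neuron $j$ of Brownian layer $\ell$ has activation
\[
\phi_{\ell j}=\sigma+\alpha W_{\ell j}.
\]
The $W_{\ell j}$ are taken from a family of independent Brownian motions, with repetitions allowed. Thus each neuron may have its own path, or all may share one.

Fix distinct deterministic inputs $x_1,\dots,x_n\in\R^d$. With $P=\sum_\ell P_\ell$ and $\theta\in\R^P$, the forward pass is
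\begin{equation}\label{eq:forward}
h_{0i}=x_i,\qquad z_{\ell ji}=f_{\ell j}(\theta_\ell,h_{\ell-1,i}),\qquad h_{\ell ji}=\phi_{\ell j}(z_{\ell ji}),\qquad h_{\ell i}=(h_{\ell ji})_j.
\end{equation}
The output map is $F(\theta)=(z_{L+1,1,i})_{i\in[n]}$, and $\mathcal R=F(\R^P)\subset\R^n$ is the set of labels that can be fitted. The \emph{memory capacity} is the largest $n$ such that $\mathcal R$ contains almost every label, for almost every $n$-tuple of inputs.

\begin{definition}
The weighted parameter count is $Q=\sum_{\ell=1}^{L+1}a_\ell P_\ell$, where $a_\ell=2^{L+1-\ell}$.
\end{definition}

\subsection{A Zero-One Law and Decoupling}
Weights and biases absorb affine changes of an activation. Together with Brownian scaling, this gives the following.

\begin{lemma}\label{lem:01}
Let $\mathcal P$ be one of the following properties of a compact subset of $\R^n$: it has positive volume; it contains a given ball; its Hausdorff dimension exceeds a given number. The probability that $F(K)$ has property $\mathcal P$ for some compact $K\subset\R^P$ is $0$ or $1$. It does not change if every $\phi_{\ell j}$ is replaced by $W_{\ell j}$.
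\end{lemma}

The letter $v$ will denote a triple $(\ell,j,i)$ with $\ell\in[L]$, $j\in[m_\ell]$ and $i\in[n]$. The \emph{decoupled network} is defined by \eqref{eq:forward} with $h_v=B_v(z_v)$, where the $B_v$ are independent Brownian motions, one for each triple. We denote its output map by $G$. Given pairwise disjoint compact intervals $I_v\subset\R\setminus\{0\}$, the corresponding \emph{cell} of either network is $\{\theta:z_v(\theta)\in I_v\text{ for all }v\}$.

\begin{lemma}\label{lem:dec}
Suppose $\phi_{\ell j}=W_{\ell j}$. The laws of $(W_{\ell j}|_{I_{\ell ji}})_{\ell,j,i}$ and $(B_v|_{I_v})_v$ are mutually absolutely continuous. Hence an event determined by the cell and by the restriction of the output map to it has probability zero for $F$ if and only if it has probability zero for $G$.
\end{lemma}

\subsection{The Upper Bound}
\begin{theorem}\label{thm:upper}
For every Brownian network, $\dim_H\mathcal R\le Q$ almost surely. If $n\ge Q$, then $\vol(\mathcal R)=0$ almost surely.
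\end{theorem}

The dimension bound uses only that the $\phi_{\ell j}$ are locally H\"older continuous of every order below $\frac12$. Thus no activation of this regularity has capacity above $Q$. The critical case $n=Q$ requires probability.

\section{Frames and Interior Points}\label{sec:frames}
In this section the blocks are assumed to be $C^\infty$, as affine blocks are. A Brownian path stays close to prescribed values at finitely many distinct nonzero times with positive probability. We may therefore prescribe the outputs of the Brownian layers freely.

\begin{definition}
A frame consists of parameters $\theta^*$ and vectors $h^*_{\ell i}\in\R^{m_\ell}$, for $\ell\in[L]$ and $i\in[n]$, with the following properties. Here $h^*_{0i}=x_i$ and $z^*_{\ell ji}=f_{\ell j}(\theta^*_\ell,h^*_{\ell-1,i})$.
\begin{itemize}
\item[(F1)] The numbers $z^*_v$ are distinct and nonzero.
\item[(F2)] For $2\le\ell\le L+1$ and $i\in[n]$, the Jacobian $\partial_hf_\ell(\theta^*_\ell,h^*_{\ell-1,i})$ has no zero entry.
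\end{itemize}
The label of the frame is $y^*=(z^*_{L+1,1,i})_i$.
\end{definition}

Call $T\subset[m_\ell]\times[n]$ \emph{independent for block $\ell$} if the gradients $\nabla_{\theta_\ell}f_{\ell j}(\theta^*_\ell,h^*_{\ell-1,i})$, $(j,i)\in T$, are linearly independent. Let $\mathcal K_\ell$ be the convex hull of the vectors $\I_T$ with $T$ independent. The frame \emph{has level} $\Lambda>0$ if there are $t_\ell\in\mathcal K_\ell$ such that
\begin{equation}\label{eq:level}
\sum_{\ell=1}^{L+1}a_\ell\sum_{j=1}^{m_\ell}t_{\ell ji}=\Lambda\qquad\text{for all }i\in[n].
\end{equation}
Since $0\in\mathcal K_\ell$, it then has every smaller positive level too. Informally, $t_\ell$ shares out the parameters of block $\ell$ among the data points, and $\Lambda$ is the weighted share that each point receives.

\begin{proposition}\label{prop:frame}
Suppose that a frame has label $y^*$ and level $\Lambda$.
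\begin{itemize}
\item If $\Lambda>1$, there is a deterministic open ball $Y$ centered at $y^*$ such that, almost surely, $Y\subset F(K)$ for some compact $K$.
\item If $\Lambda\le1$, then $\dim_H\mathcal R\ge n\Lambda$ almost surely.
\end{itemize}
\end{proposition}

\section{Exact Memory Capacity}\label{sec:capacity}
\subsection{Fully Brownian networks}
For nonempty $S\subset[n]$, let $k(S)$ be the dimension of the affine hull of $\{x_i:i\in S\}$. Let
\[
Q_k=Q-2^Lm_1(d-k)
\]
be the weighted parameter count of the same fully Brownian architecture with input dimension $k$. For $y\in\R^n$, put $\iota_y(S)=1$ if $y$ is constant on $S$, and $\iota_y(S)=0$ otherwise.

\begin{theorem}\label{thm:inputs}
Consider a fully Brownian network and any distinct inputs.
\begin{itemize}
\item If $|S|\ge Q_{k(S)}$ for some $S$, then $\vol(\mathcal R)=0$ almost surely.
\item Otherwise, almost surely, $\mathcal R$ contains every label with distinct entries. More generally, it contains every $y$ such that
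\begin{equation}\label{eq:adm}
|S|+\iota_y(S)<Q_{k(S)}\qquad\text{for all nonempty }S\subset[n].
\end{equation}
\end{itemize}
\end{theorem}

Thus the only obstruction to fitting almost every label is an affine subspace that holds too many inputs. For inputs in general position we obtain our main result, in which no label is exceptional.

\begin{theorem}\label{thm:main}
Consider a fully Brownian network and $n$ inputs in general position. Almost surely:
\begin{itemize}
\item If $n\le Q-1$, then $\mathcal R=\R^n$. Moreover, there is a finite random $M$ such that every $y\in\R^n$ is fitted with $\|\theta_\ell\|\le M$ for $\ell\le L$ and $\|\theta_{L+1}\|\le M\|y\|$.
\item If $n\ge Q$, then $\vol(\mathcal R)=0$ and $\dim_H\mathcal R=Q$.
\end{itemize}
\end{theorem}

Let all neurons share one path and apply Fubini's theorem. For almost every path $W$, the single function $\mathrm{ReLU}+\alpha W$ then gives every fully connected architecture the memory capacity $Q-1$. This is within one data point of the most that any activation with the same H\"older regularity can achieve.

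\subsection{Placement of Brownian layers}
We now allow ordinary layers before, between and after the Brownian ones.

\begin{theorem}\label{thm:place}
Let $\sigma=\tanh$, and let the blocks have arbitrary depths and widths. For almost every $n$-tuple of inputs, almost surely:
\begin{itemize}
\item If $n\le Q-1$, then $\mathcal R$ contains an open set of full measure.
\item If $n\ge Q$, then $\vol(\mathcal R)=0$ and $\dim_H\mathcal R=Q$.
\end{itemize}
In particular, the memory capacity is $Q-1$.
\end{theorem}

Making a layer Brownian therefore doubles the contribution of every parameter that precedes it, and leaves the contribution of the others unchanged. This holds however narrow the layer is and however small $\alpha>0$ is.

\section{Examples}\label{sec:examples}
A single neuron $x\mapsto c\,\phi(w\cdot x+b)+c_0$ on $\R^d$ has $d+3$ parameters and capacity $2d+3$. By Theorem \ref{thm:inputs}, six collinear inputs are already too many for it. A chain of $L$ neurons on $\R$ has $Q=2^{L+2}-2$. With $L=18$, its $38$ parameters almost surely fit every real labeling of any given $1{,}048{,}573$ distinct points.

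Table \ref{tab:mlp} evaluates the formula for the hidden widths of the standard multilayer perceptron of \citet{brownne}, with input dimension $784$ and a scalar output.

\begin{table}[h]
\centering
\begin{tabular}{lr}
\textbf{Brownian layers} & \textbf{Memory capacity}\\
First only & 250,624\\
Third only & 283,648\\
Sixth only & 300,224\\
All six & 7,314,368
\end{tabular}
\caption{Hidden widths $128,128,128,64,64,64$, so that $P=150{,}145$. The first three rows take $\sigma=\tanh$. The last row holds for every Lipschitz $\sigma$.}
\label{tab:mlp}
\end{table}

\section{Conclusions}
We found the exact memory capacity of networks with Brownian activations. It grows exponentially with the number of Brownian layers and increases when one of them is moved toward the output. Any regularizing effect of a fixed Brownian path must therefore come from something other than a reduced ability to interpolate. Our results concern the existence of interpolating parameters in exact arithmetic. They do not show that nonlocal gradient descent finds them.

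Two cases remain open. If ordinary ReLU layers are mixed with Brownian ones, we prove only the upper bound, and the scaling symmetry of ReLU should lower the true value. We also do not treat vector outputs, for which narrow layers create further obstructions.

\appendix
\section{Proofs}\label{sec:proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\paragraph{Proof of Lemma \ref{lem:01}}
\begin{proof}
For a compact interval $I$, let $E_I$ be the event that, for some integer $M$, the image under $F$ of $\{\theta:\|\theta\|\le M,\ z_v(\theta)\in I\text{ for all }v\}$ has property $\mathcal P$. This event is determined by the restrictions $\phi_{\ell j}|_I$ and increases with $I$. The event in the lemma is $\bigcup_RE_{[-R,R]}$.

Replace each $\phi_{\ell j}$ by $t\mapsto a\phi_{\ell j}(s+bt)+c_{\ell j}$, where $a,b>0$. Every block begins and ends with an affine map, so this change is compensated by an invertible affine change of $\theta$. Hence $E_I$ for the new network coincides with $E_{s+bI}$ for the old one.

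Suppose $\phi_{\ell j}=W_{\ell j}$, and take the new activations $b^{-1/2}(W_{\ell j}(s+bt)-W_{\ell j}(s))$. We see that $E_{[s,s+b]}$ depends only on increments in $[s,s+b]$, and that its probability $\pi$ does not depend on $s$ or $b$. The events $E_{[0,1]}$ and $E_{[1,2]}$ are independent and contained in $E_{[0,2]}$. So $1-\pi\le(1-\pi)^2$, and $\pi\in\{0,1\}$.

In general, take the new activations $(\phi_{\ell j}-\sigma(0))/\alpha$. Since $\sigma$ is Lipschitz, the Cameron--Martin theorem shows that their joint law on $[-R,R]$ is equivalent to that of the $W_{\ell j}$. Thus $E_{[-R,R]}$ again has probability $\pi$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:dec}}
\begin{proof}
Encode each restriction by its value at the endpoint of $I_v$ nearest to $0$ and by its increments from that endpoint. In both families the increments are independent Brownian motions. Given the increments, the endpoint values have a nondegenerate Gaussian law in both families, since the intervals are separated from each other and from $0$ by gaps of positive length. The laws are therefore equivalent. By induction over the layers, the cell and the output map on it are the same functions of these restrictions in both networks.
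\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\textbf{Step 1: H\"older estimates.}
For parameters in a bounded set and all $h,h'$, each block satisfies $\|f_\ell(\theta_\ell,h)\|\le C_0(1+\|h\|)$ and
\begin{equation}\label{eq:lip}
\|f_\ell(\theta'_\ell,h')-f_\ell(\theta_\ell,h)\|\le C_0\big(\|h'-h\|+(1+\|h\|)\|\theta'_\ell-\theta_\ell\|\big).
\end{equation}
Define the metric $\rho(\theta,\theta')=\max_\ell\|\theta_\ell-\theta'_\ell\|^{1/a_\ell}$. A bounded set is covered by $O(r^{-Q})$ balls of radius $r$. Write $z_{\ell ji}=w_{\ell j}\cdot g_{\ell i}+b_{\ell j}$, where $g_{\ell i}$ is the input to the last affine map of block $\ell$.

Fix $0<\gamma<1$. The activations are almost surely locally H\"older of order $\gamma^{1/L}/2$, and $a_{\ell+1}=a_\ell/2$. By induction on $\ell$, on bounded sets and with a random constant,
\begin{equation}\label{eq:holder}
\|g_{\ell i}(\theta)-g_{\ell i}(\theta')\|+|z_{\ell ji}(\theta)-z_{\ell ji}(\theta')|\le C\rho(\theta,\theta')^{\gamma a_\ell}.
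\end{equation}
Taking $\ell=L+1$ and letting $\gamma\uparrow1$ gives $\dim_H\mathcal R\le Q$. This settles $n>Q$. From now on $n=Q$, and by Lemma \ref{lem:01} we assume $\phi_{\ell j}=W_{\ell j}$.

\medskip\noindent\textbf{Step 2: Coinciding preactivations.}
Call $\theta$ regular if the $z_v(\theta)$ are distinct and nonzero. We show that the other parameters have a null image. If $g_{\ell i}=g_{\ell i'}$ for some $\ell$ and some $i\ne i'$, then $F(\theta)$ lies in the hyperplane $\{y_i=y_{i'}\}$. Every other irregular $\theta$ satisfies one of the following.
\begin{itemize}
\item $z_{\ell ji}=0$, or $z_{\ell ji}=z_{\ell'j'i'}$ with $\ell'\le\ell$ and $(\ell',j')\ne(\ell,j)$. This equation expresses $b_{\ell j}$ in terms of the other parameters.
\item $w_{\ell j}\cdot(g_{\ell i}-g_{\ell i'})=0$, where some entry of $g_{\ell i}-g_{\ell i'}$ has modulus at least $1/M$ for an integer $M$. This equation expresses the corresponding entry of $w_{\ell j}$ in terms of the other parameters.
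\end{itemize}
So these parameters lie in countably many bounded sets $E$, on each of which one coordinate of some $\theta_\ell$ has been solved for. Let $\rho'$ be $\rho$ with that coordinate omitted. By \eqref{eq:holder}, the solved coordinate varies on $E$ by at most $C(\rho')^{\gamma a_\ell}$, so $\rho\le C(\rho')^\gamma$ on $E$. Now $E$ is covered by $O(r^{-(Q-a_\ell)})$ subsets of $\rho'$-diameter $r$, and their images have diameter $O(r^{\gamma^2})$. Hence $\dim_HF(E)\le Q-a_\ell<n$.

The regular parameters are covered by the countably many cells with rational endpoints. By Lemma \ref{lem:dec}, it remains to prove that $\vol\,G(U)=0$ almost surely, where $U=[-M,M]^P$ and $M$ is an integer. We now work in the decoupled network.

\medskip\noindent\textbf{Step 3: Images of small boxes.}
For $\theta\in U$ and $0<r\le1$, let $\mathcal N$ be the closed $\rho$-ball with center $\theta$ and radius $r$, and put $V(\theta,r)=r^{-Q}\vol\,G(\mathcal N)$. We claim that
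\begin{equation}\label{eq:V}
\sup_{\theta,r}\E V(\theta,r)^2<\infty,\qquad \liminf_{k\to\infty}V(\theta,2^{-k})=0\ \text{ almost surely for each }\theta.
\end{equation}
Let $R=1+\max_{0\le\ell\le L,\,i}\|h_{\ell i}(\theta)\|$, $H_0=0$ and, for $\ell\in[L]$,
\[
Z_\ell=r^{-a_\ell}\sup_{j,i,\,\theta'\in\mathcal N}|z_{\ell ji}(\theta')-z_{\ell ji}(\theta)|,\qquad
H_\ell=r^{-a_\ell/2}\sup_{j,i,\,\theta'\in\mathcal N}|h_{\ell ji}(\theta')-h_{\ell ji}(\theta)|.
\]
Put $\tilde B_v(t)=B_v(z_v(\theta)+t)-B_v(z_v(\theta))$. By \eqref{eq:lip},
\begin{equation}\label{eq:ZH}
Z_\ell\le C_0(R+H_{\ell-1}),\qquad H_\ell\le r^{-a_\ell/2}\max_{j,i}\sup_{|t|\le Z_\ell r^{a_\ell}}|\tilde B_{\ell ji}(t)|.
\end{equation}
Both $z_{\ell ji}(\theta)$ and $Z_\ell$ depend only on the paths of the layers before $\ell$. Given those paths, the $\tilde B_{\ell ji}$ are independent Brownian motions. Consequently all the $\tilde B_v$ are independent Brownian motions, and $\E H_\ell^p\le C\,\E Z_\ell^{p/2}$ by scaling. Likewise $\E|h_v(\theta)|^p=C\,\E|z_v(\theta)|^{p/2}$. By induction, each moment of $R$ and of $H_\ell$ is bounded uniformly in $\theta$ and $r$.

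By \eqref{eq:lip}, $G(\mathcal N)$ lies within distance $C_0H_Lr$ of the set
\[
\big\{(f_{L+1}(\theta'_{L+1},h_{Li}(\theta)))_i:\|\theta'_{L+1}-\theta_{L+1}\|\le r\big\}.
\]
This set is a $C_0R$-Lipschitz image of a cube of side $2r$ and dimension $P_{L+1}\le n-1$. If $H_L>0$, then $G(\mathcal N)$ is covered by $C(1+R/H_L)^{n-1}$ cubes of side $CH_Lr$. If $H_L=0$, it is null. In both cases,
\begin{equation}\label{eq:thin}
V(\theta,r)\le C(R+H_L)^{n-1}H_L.
\end{equation}
This proves the first part of \eqref{eq:V}.

For an integer $N\ge1$ and $r=2^{-k}$, let $E_k$ be the event that $|\tilde B_{\ell ji}(t)|\le r^{a_\ell/2}/N$ for all $\ell,j,i$ and all $|t|\le Nr^{a_\ell}$. Its probability is positive and does not depend on $k$. So $\limsup_kE_k$ has positive probability, and it has probability one by Blumenthal's zero-one law. Almost surely this holds for all $N$ at once. If $N\ge C_0(R+1)$, then on $E_k$ the inequalities \eqref{eq:ZH} give successively $Z_\ell\le N$ and $H_\ell\le1/N$ for $\ell=1,\dots,L$. The second part of \eqref{eq:V} now follows from \eqref{eq:thin}.

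\medskip\noindent\textbf{Step 4: Covering.}
For $k\ge0$, partition $U$ into boxes of generation $k$, with side $2^{-ka_\ell}$ in the coordinates of $\theta_\ell$. These partitions are nested. A box $X$ of generation $k$ has volume $2^{-kQ}$, so $\vol\,G(X)\le V(\theta,2^{-k})\vol(X)$ for every $\theta\in X$.

Fix $\epsilon>0$, and call $X$ good if $\vol\,G(X)\le\epsilon\vol(X)$. Partition $U$ into the maximal good boxes of generation at most $N$ and the remaining boxes of generation $N$. This gives
\[
\vol\,G(U)\le\epsilon\vol(U)+\int_UV(\theta,2^{-N})\,\I\{V(\theta,2^{-k})>\epsilon\text{ for all }k\le N\}\,d\theta.
\]
By \eqref{eq:V}, the Cauchy--Schwarz inequality and dominated convergence, the expectation of the integral tends to $0$ as $N\to\infty$. Letting $\epsilon\downarrow0$ gives $\E\vol\,G(U)=0$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:frame}}
We first record a Gaussian estimate.

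\begin{lemma}\label{lem:gauss}
Let $J\subset\R^m$ be a compact box, and let $f\in C^1(J)$ satisfy $c_0\le|\partial_kf|\le1/c_0$ for all $k$. Let $h$ have independent, nondegenerate normal coordinates, with largest standard deviation $\tau$. Let $g$ be the coordinatewise projection of $\E h$ onto $J$. Then the measure $\mathbb P(h\in J,\ f(h)\in du)$ has a density bounded by
\begin{equation}\label{eq:dens}
C\tau^{-1}e^{-c(u-f(g))^2/\tau^2}\le C\max(\tau,|u-f(g)|)^{-1}.
\end{equation}
For $0\le s<1$ and a nonempty set $A\subset\R$ of at most $p$ points,
\begin{equation}\label{eq:neg}
\E\big[\I_J(h)\dist(f(h),A)^{-s}\big]\le C\max\big(\tau,\dist(f(g),A)\big)^{-s}.
\end{equation}
The constants depend only on $m$, $c_0$, $s$ and $p$.
\end{lemma}

\begin{proof}
Let $\tau_k$ be the standard deviations, and let $\varphi_a$ be the centered normal density of variance $a$. Moving the mean to $g$ can only increase the density of $h$ on $J$. So on $J$ this density is at most
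\[
\prod_k\varphi_{\tau_k^2}(h_k-g_k)\le Ce^{-\|h-g\|^2/4\tau^2}\prod_k\varphi_{2\tau_k^2}(h_k-g_k),
\]
and $\|h-g\|\ge c|f(h)-f(g)|$. Choose $k$ with $\tau_k=\tau$ and bound the $k$th factor by $C/\tau$. Since $f$ is monotone in $h_k$, we may replace that variable by $u=f(h)$. Integrating out the other variables gives \eqref{eq:dens}.

For \eqref{eq:neg}, use $\dist(u,A)^{-s}\le\sum_{a\in A}|u-a|^{-s}$ and the elementary bound $\int e^{-ct^2}|t-b|^{-s}dt\le C\max(1,|b|)^{-s}$.
\end{proof}

We now prove the proposition.

\begin{proof}
By Lemmas \ref{lem:01} and \ref{lem:dec}, it suffices to work in the decoupled network, and to show that with positive probability a compact subset of a fixed cell has the required image.

\medskip\noindent\textbf{Step 1: Localization and exponents.}
By (F1), choose disjoint compact intervals $I_v\not\ni0$ with $z^*_v$ in their interiors. Choose compact cubes $U_\ell$ centered at $\theta^*_\ell$ and compact intervals $J_v$ centered at $h^*_v$. Put $J_{\ell i}=\prod_jJ_{\ell ji}$ and $J_{0i}=\{x_i\}$. Let $\Theta$ be uniform on $U=\prod_\ell U_\ell$ and independent of the paths. If the $U_\ell$ and $J_v$ are small enough, the following hold uniformly over $\theta_\ell\in U_\ell$ and $g_i\in J_{\ell-1,i}$.
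\begin{itemize}
\item[(a)] $f_{\ell j}(\theta_\ell,g_i)\in I_{\ell ji}$ for $\ell\le L$.
\item[(b)] The entries of $\partial_hf_\ell(\theta_\ell,g_i)$ are bounded away from zero for $\ell\ge2$.
\item[(c)] If $T$ is independent for block $\ell$, the vector $(f_{\ell j}(\Theta_\ell,g_i))_{(j,i)\in T}$ is bounded and has a bounded density.
\end{itemize}
To see (c), append linear functionals of $\theta_\ell$ to obtain a map $\Phi_g:U_\ell\to\R^{P_\ell}$ whose derivative $D_*$ at the frame is invertible. For small neighborhoods, $D_*^{-1}D\Phi_g$ is within $\frac12$ of the identity in operator norm on the convex set $U_\ell$. Then $\Phi_g$ is bounded and injective, with Jacobian bounded below.

Fix $0<\lambda<\min(\Lambda,2)$, with $\lambda>1$ if $\Lambda>1$. Multiply the vectors $t_\ell$ in \eqref{eq:level} by $\beta=\lambda/\Lambda<1$, keeping the same notation. Thus $t_\ell=\beta\sum_T\omega_T\I_T$ for a probability vector $(\omega_T)$ on the independent sets. For positive numbers $\xi_{ji}$, the weighted AM--GM inequality gives
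\[
\prod_{j,i}\xi_{ji}^{-t_{\ell ji}}\le\sum_T\omega_T\prod_{(j,i)\in T}\xi_{ji}^{-\beta}.
\]
By (c), uniformly over $g_i\in J_{\ell-1,i}$ and over nonempty sets $A_{ji}$ of at most $p$ points,
\begin{equation}\label{eq:param}
\E\prod_{j,i}\dist\big(f_{\ell j}(\Theta_\ell,g_i),A_{ji}\big)^{-t_{\ell ji}}\le C.
\end{equation}
Define
\[
s_{0i}=0,\qquad s_{\ell i}=2s_{\ell-1,i}+\sum_jt_{\ell ji}.
\]
Then $s_{L+1,i}=\lambda$, and $s_{\ell i}\le\lambda/2<1$ for $\ell\le L$.

\medskip\noindent\textbf{Step 2: Negative moments for pinned paths.}
For each $v$, let $A_v\subset I_v\cup\{0\}$ contain $0$ and have at most $p$ points. Under $\E^A$, the $B_v$ are independent Brownian motions conditioned to take prescribed values on $A_v$, and $\Theta$ is independent of them. The constants in Steps 2 and 3 may depend on $p$, but not on these sets or values. For $y\in\R^n$, put also $A_{L+1,1,i}=\{y_i\}$. Define
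\[
\delta_{\ell ji}=\dist(z_{\ell ji}(\Theta),A_{\ell ji}),\qquad D_{\ell i}=\max_j\delta_{\ell ji}.
\]
These are almost surely positive, because each $z_{\ell ji}(\Theta)$ contains an independent uniform bias. Let $\chi_\ell$ be the indicator that $h_v\in J_v$ for all $v$ in layers $1,\dots,\ell$, with $\chi_0=1$. We claim that
\begin{equation}\label{eq:M}
M_\ell:=\E^A\Big[\chi_{\ell-1}\prod_iD_{\ell i}^{-s_{\ell i}}\Big]\le C
\end{equation}
for $\ell\le L$. If $\lambda<1$, we claim this for $\ell=L+1$ as well, uniformly in $y$.

For $\ell=1$, use $D_{1i}^{-s_{1i}}\le\prod_j\delta_{1ji}^{-t_{1ji}}$ and \eqref{eq:param}. To pass from $\ell$ to $\ell+1$, condition on $\Theta$ and on the paths of the layers before $\ell$, and suppose $\chi_{\ell-1}=1$. The $h_{\ell ji}$ are then independent and normal. By the variance formula for a Brownian bridge, their variances are at least $\delta_{\ell ji}/2$. Let $\tau_i$ and $g_i$ be as in Lemma \ref{lem:gauss} for $h_{\ell i}$ and $J_{\ell i}$. Then $\tau_i^2\ge D_{\ell i}/2$, and neither $\tau_i$ nor $g_i$ depends on $\Theta_{\ell+1}$.

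Put $\xi_{ji}=\dist(f_{\ell+1,j}(\Theta_{\ell+1},g_i),A_{\ell+1,j,i})$ and $s=s_{\ell+1,i}<1$. By (b), we may apply \eqref{eq:neg} to each $j$ and keep the best bound. The conditional expectation of $\I_{J_{\ell i}}(h_{\ell i})D_{\ell+1,i}^{-s}$ is therefore at most
\[
C\max\Big(\tau_i,\max_j\xi_{ji}\Big)^{-s}
\le C\tau_i^{-2s_{\ell i}}\prod_j\xi_{ji}^{-t_{\ell+1,j,i}}
\le CD_{\ell i}^{-s_{\ell i}}\prod_j\xi_{ji}^{-t_{\ell+1,j,i}}.
\]
Multiply over $i$, using conditional independence, and integrate over $\Theta_{\ell+1}$ by \eqref{eq:param}. This gives $M_{\ell+1}\le CM_\ell$ and proves \eqref{eq:M}.

\medskip\noindent\textbf{Step 3: A density bound for pinned paths.}
Suppose $\lambda>1$. Let $\lambda'=\lambda/(\lambda-1)$ and $\epsilon=1/(2n\lambda')$, which does not depend on $p$. We claim that for measurable $\varphi\ge0$,
\begin{equation}\label{eq:one}
\E^A\Big[\chi_L\,\varphi(G(\Theta))\prod_i\delta_{L1i}^{-\epsilon}\Big]\le C\int_{\R^n}\varphi.
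\end{equation}
Condition as in Step 2 with $\ell=L$, and write $t_i=t_{L+1,1,i}<1$. By \eqref{eq:dens}, the conditional law of $G(\Theta)$, restricted to $\{\chi_L=1\}$, has density at $y$ at most
\[
C\chi_{L-1}\prod_iD_{Li}^{-(1-t_i)/2}\,|f_{L+1}(\Theta_{L+1},g_i)-y_i|^{-t_i}.
\]
Integrating over $\Theta_{L+1}$ by \eqref{eq:param} removes the last factors.

Next, $\lambda(1-t_i)/2\le(\lambda-t_i)/2=s_{Li}$, and $D_{Li}\le C$ when $\chi_{L-1}=1$. So \eqref{eq:M} bounds the moment of order $\lambda$ of $\chi_{L-1}\prod_iD_{Li}^{-(1-t_i)/2}$. Integrating over the bias gives $\E^A\delta_{L1i}^{-1/2}\le C$, which bounds the moment of order $\lambda'$ of $\prod_i\delta_{L1i}^{-\epsilon}$. H\"older's inequality gives \eqref{eq:one}.

\medskip\noindent\textbf{Step 4: Successive evaluations, and the case $\Lambda\le1$.}
Return to unconditioned paths, and let $\Theta^1,\dots,\Theta^p$ be independent copies of $\Theta$. Condition on $\Theta^{k'}$ and on all the values $h_v(\Theta^{k'})$, for $k'<k$. These values can be revealed layer by layer, and the times at which the paths of a layer are read depend only on what was revealed before. So the paths are conditionally independent Brownian motions, pinned on the sets
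\[
A^k_v=\{0\}\cup\{z_v(\Theta^{k'}):k'<k\}.
\]
If $\chi_L(\Theta^{k'})=1$ for all $k'<k$, then $A_v^k\subset I_v\cup\{0\}$ by (a), and Steps 2 and 3 apply to $\Theta^k$.

Suppose $\Lambda\le1$. Apply \eqref{eq:M} with $\ell=L+1$, $k=2$ and $y=G(\Theta^1)$. Since $\|u\|^{-n\lambda}\le\prod_i|u_i|^{-\lambda}$,
\[
\E\big[\chi_L(\Theta^1)\chi_L(\Theta^2)\|G(\Theta^1)-G(\Theta^2)\|^{-n\lambda}\big]<\infty.
\]
With positive probability, $B_v(I_v)\subset J_v$ for all $v$. On this event $\chi_L=1$ throughout $U$, and $U$ lies in the cell. Frostman's energy criterion gives $\dim_HG(U)\ge n\lambda$ almost surely on this event. Transferring to $F$ and letting $\lambda\uparrow\Lambda$ proves the second assertion. From now on $\lambda>1$.

\medskip\noindent\textbf{Step 5: Joint densities.}
Choose smooth functions $0\le\psi_v\le1$, supported in the interior of $J_v$, with $\psi_v(h^*_v)=1$. Put $\Psi(\theta)=\prod_v\psi_v(h_v(\theta))\le\chi_L(\theta)$. Let $\mathcal G$ be generated by $\Theta^1,\dots,\Theta^p$ and by all the paths except $B_{L11},\dots,B_{L1n}$. We describe the $\mathcal G$-measurable function $q$ that satisfies
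\[
\E\Big[\prod_k\Psi(\Theta^k)\varphi_k(G(\Theta^k))\,\Big|\,\mathcal G\Big]=\int q(y^1,\dots,y^p)\prod_k\varphi_k(y^k)\,dy^1\cdots dy^p.
\]
If one of the $\mathcal G$-measurable cutoffs vanishes, then $q=0$. Otherwise, by (b), the map from $h_{L1i}(\Theta^k)\in J_{L1i}$ to $G_i(\Theta^k)$ is a $\mathcal G$-measurable diffeomorphism onto an interval. Call its inverse $u^k_i$. Then
\[
q(y^1,\dots,y^p)=\prod_{k,i}\kappa^k_i(y^k_i)\prod_i\pi_i\big(u^1_i(y^1_i),\dots,u^p_i(y^p_i)\big).
\]
Here $\pi_i$ is the joint density of a Brownian motion at the almost surely distinct times $z_{L1i}(\Theta^k)\in I_{L1i}$, $k\in[p]$. The functions $\kappa^k_i$ collect the cutoffs and Jacobians, and are supported inside the domains of the $u^k_i$. The functions $\kappa^k_i$, $(\kappa^k_i)'$ and $(u^k_i)'$ are bounded by a deterministic constant, and $q$ is smooth.

Let $\Delta=\prod_{k,i}\dist(z_{L1i}(\Theta^k),A^k_{L1i})$, which is $\mathcal G$-measurable. Applying \eqref{eq:one} for $k=p,p-1,\dots,1$ gives
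\begin{equation}\label{eq:q}
\E\big[\Delta^{-\epsilon}q(y^1,\dots,y^p)\big]\le C
\end{equation}
at almost every point. By continuity of $q$ and Fatou's lemma, this holds at every point. Since $\Delta\le C$ unless $q=0$, we also have $\E q\le C$.

The density $\pi_i$ is a product of heat kernels, one for each gap between consecutive times, starting from $0$. Each kernel involves at most two indices $k$. For a gap of length $a\le C$, the kernel and its first two derivatives are bounded by $Ca^{-3/2}$. The product of the gaps is the determinant of the covariance matrix. It is therefore also the product of the successive conditional variances, which is at least $2^{-p}\prod_k\dist(z_{L1i}(\Theta^k),A^k_{L1i})$. It follows that every mixed partial derivative of $q$ with exactly one differentiation in each $y^k$ is bounded by $C\Delta^{-3/2}$.

For $e\in\R^n$, let
\[
q_e(y^1,\dots,y^p)=\sum_{b\in\{0,1\}^p}(-1)^{p-\sum_kb_k}\,q(y^1+b_1e,\dots,y^p+b_pe),
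\]
and let $\Sigma$ be the same sum without signs. Define $\eta\in(0,1)$ by $\frac32\eta=\epsilon(1-\eta)$. Then
\[
|q_e|\le\min\big(\Sigma,\ C\|e\|^p\Delta^{-3/2}\big)\le C\|e\|^{p\eta}(\Delta^{-\epsilon}\Sigma)^{1-\eta}.
\]
By Jensen's inequality and \eqref{eq:q},
\begin{equation}\label{eq:diff}
\E|q_e|\le C\|e\|^{p\eta}
\end{equation}
at every point, where $\eta$ does not depend on $p$.

\medskip\noindent\textbf{Step 6: A ball in the range.}
Define a random measure by
\[
\int\varphi\,d\mu=\frac1{\vol(U)}\int_U\Psi(\theta)\varphi(G(\theta))\,d\theta.
\]
It is supported in $G(K)$, where $K=\{\theta\in U:\chi_L(\theta)=1\}$ is a compact subset of the cell. Let $\mu_r$ be the convolution of $\mu$ with a nonnegative mollifier of width $r$. Then $\E\mu_r(y)^p$ is an average of values of $\E q$, and $\E(\mu_r(y+e)-\mu_r(y))^p$ is an average of values of $\E q_e$. By \eqref{eq:q} and \eqref{eq:diff}, for even $p$ and uniformly in $r$ and $y$,
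\[
\E\mu_r(y)^p\le C,\qquad \E|\mu_r(y+e)-\mu_r(y)|^p\le C\|e\|^{p\eta}.
\]
Take $p\eta>2n$. By Kolmogorov's continuity theorem, the H\"older seminorm of order $\eta/2$ of $\mu_r$ on the unit ball around $y^*$ has expectation bounded uniformly in $r$.

For $p=1$ we have $\E q(y^*)>0$. Indeed, with positive probability $\Theta^1$ is close to $\theta^*$ and each $\mathcal G$-measurable path $B_v$ is uniformly close to $h^*_v$ on $I_v$. By (a) and (b), each $u^1_i(y^*_i)$ is then defined and close to $h^*_{L1i}$, so all factors of $q(y^*)$ are positive. Fatou's lemma gives $\liminf_{r\to0}\E\mu_r(y^*)>0$. By the Paley--Zygmund inequality, there is $c>0$ with $\mathbb P(\mu_r(y^*)\ge2c)\ge2c$ for all small $r$.

Markov's inequality for the H\"older seminorm now gives a deterministic open ball $Y$ centered at $y^*$ with $\mathbb P(\mu_r\ge c\text{ on }Y)\ge c$ for all small $r$. With probability at least $c$, this event occurs for infinitely many $r\in\{1,\frac12,\frac13,\dots\}$. In that case $\mu\ge c\vol$ on $Y$, and so $Y\subset G(K)$.
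\end{proof}

\paragraph{Proof of Theorem \ref{thm:inputs}}
\begin{proof}
Note that $Q_k\ge2k+4$. Suppose $|S|\ge Q_{k(S)}$. Then $k(S)\ge1$, and we identify the affine hull of $\{x_i:i\in S\}$ with $\R^{k(S)}$. The projection of $\mathcal R$ onto the coordinates in $S$ is the range of a network with weighted parameter count $Q_{k(S)}$. It is null by Theorem \ref{thm:upper}, which proves the first assertion.

\medskip\noindent\textbf{Step 1: A frame with a given label.}
Let $y\in\R^n$. For $1\le\ell<L$, choose the points $h^*_{\ell i}$ in general position. In layer $L$, choose the vectors $(h^*_{Lji})_i\in\R^n$ generically for $j\ge2$, and choose the one for $j=1$ so that $\sum_jh^*_{Lji}=y_i$. Give the output layer weights $1$ and bias $0$. In every other layer, choose weight vectors with nonzero entries that separate the distinct points $h^*_{\ell-1,i}$, and then choose biases so that (F1) holds. This is a frame with label $y$.

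Let $r_\ell(S)$ be the rank of the vectors $(h^*_{\ell-1,i},1)$, $i\in S$, with $r_\ell(\emptyset)=0$. For nonempty $S$,
\begin{gather*}
r_1(S)=k(S)+1,\qquad r_\ell(S)=\min(|S|,m_{\ell-1}+1)\quad(2\le\ell\le L),\\
r_{L+1}(S)=\min(|S|,m_L+1-\iota_y(S)).
\end{gather*}
The last formula holds because the column space is spanned by the restrictions to $S$ of the constant vector, of $y$, and of $m_L-1$ generic vectors.

Put $r(S)=\sum_\ell a_\ell m_\ell r_\ell(S)$. This sum has at least two positive terms, so
\begin{equation}\label{eq:r}
r(S)>|S|\ \text{ if }r_\ell(S)=|S|\text{ for some }\ell,\qquad r(S)=Q_{k(S)}-\iota_y(S)\ \text{ otherwise}.
\end{equation}

\medskip\noindent\textbf{Step 2: The frame has level $\Lambda=\min_{S\ne\emptyset}r(S)/|S|$.}
This is an instance of the polymatroid sum theorem of \citet{edmonds}, and we include the argument. Let $\mathcal C_\ell\subset\R^n$ be the convex hull of the $\I_S$ with $r_\ell(S)=|S|$. For such $S$, the set $[m_\ell]\times S$ is independent for block $\ell$. So it suffices to show that $(\Lambda,\dots,\Lambda)$ lies in the compact convex set $\mathcal C=\sum_\ell a_\ell m_\ell\mathcal C_\ell$.

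Let $u\in\R^n$. Go through the indices with $u_i>0$ in decreasing order of $u_i$, and keep each index that increases $r_\ell$. The resulting set $S$ satisfies $r_\ell(S)=|S|$ and $u\cdot\I_S=\int_0^\infty r_\ell(\{i:u_i>s\})\,ds$. Hence
\[
\max_{t\in\mathcal C}u\cdot t\ge\int_0^\infty r(\{i:u_i>s\})\,ds\ge\Lambda\sum_i\max(u_i,0)\ge\Lambda\sum_iu_i.
\]
No hyperplane separates $(\Lambda,\dots,\Lambda)$ from $\mathcal C$, so this point belongs to $\mathcal C$.

\medskip\noindent\textbf{Step 3: All labels at once.}
If $y$ satisfies \eqref{eq:adm}, then $\Lambda>1$ by \eqref{eq:r}. Proposition \ref{prop:frame} gives a deterministic open ball around $y$ that is almost surely contained in $\mathcal R$. Countably many of these balls cover all the labels satisfying \eqref{eq:adm}.

Finally, suppose $|S|<Q_{k(S)}$ for all $S$. A label with distinct entries is constant only on singletons, and $2<Q_0$, so it satisfies \eqref{eq:adm}.
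\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textbf{Case 1: $n\le Q-1$.}
We check \eqref{eq:adm} for a nonconstant label $y$. If $k(S)<d$, general position gives $|S|=k(S)+1$, and so $|S|+1<Q_{k(S)}$. If $k(S)=d$, then $|S|+\iota_y(S)\le n<Q$, because $y$ is not constant on $[n]$.

Hence the compact set $\{u:\sum_iu_i=0,\ \|u\|=1\}$ is covered by finitely many of the balls in the previous proof. Almost surely it lies in $F(K)$ for one compact $K$. Every nonconstant $y$ is of the form $b(1,\dots,1)+au$, with $u$ in this set, $|b|\le\|y\|$ and $0<a\le2\|y\|$. It is fitted by rescaling the output layer and shifting its bias. Constant labels are fitted by the output bias alone.

\medskip\noindent\textbf{Case 2: $n\ge Q$.}
Take the frame of the previous proof for a label with distinct entries. In the second alternative of \eqref{eq:r} we have $k(S)=d$ and $\iota_y(S)=0$. So $r(S)/|S|\ge Q/n$ for all $S$, and the frame has level $Q/n$. Proposition \ref{prop:frame} gives $\dim_H\mathcal R\ge Q$, and Theorem \ref{thm:upper} gives the rest.
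\end{proof}

\paragraph{Proof of Theorem \ref{thm:place}}
We use the following theorem of \citet{fefferman}; see also \citet[Section I]{vlacic}. Its original form applies $\tanh$ to the outputs, which makes no difference because $\tanh$ is injective.

\begin{theorem}[Fefferman]
Call a fully connected $\tanh$ network generic if each layer, of width $m$ say, has the following properties. Its biases are nonzero and have distinct absolute values. Its weights $w_{jk}$ are nonzero. For $j\ne j'$, no ratio $w_{jk}/w_{j'k}$ is a fraction with denominator at most $100m^2$. Two generic networks that compute the same function differ only by permutations and sign changes of hidden neurons.
\end{theorem}

Thus the generic parameters of a block form a dense open set, on which each function is represented only finitely many times.

\begin{proof}
\textbf{Step 1: No redundant parameters.}
We show that for some $\theta_\ell$ the gradients $\nabla_{\theta_\ell}f_{\ell j}(\theta_\ell,h)$, over all $j$ and $h$, span $\R^{P_\ell}$. Let $r$ be the largest dimension of their span. It is attained on an open set, and hence at a generic $\theta_\ell$. Choose $r$ pairs $(j,h)$ whose gradients are independent there.

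If $r<P_\ell$, there is a nonconstant smooth curve of generic parameters through $\theta_\ell$ along which these $r$ values are constant and their gradients stay independent. By maximality of $r$, these gradients span all the others along the curve. So the function computed by the block is constant along the curve, which contradicts Fefferman's theorem.

\medskip\noindent\textbf{Step 2: Almost every choice is a frame.}
Let $n_\ell=\min(n,P_\ell)$. By Step 1, for each $S\subset[n]$ of size $n_\ell$ there is a set $T_{\ell,S}=\{(j_i,i):i\in S\}$ that is independent for block $\ell$ at some value of $(x,\theta^*,h^*)$.

Each individual condition in (F1) and (F2) also holds at some value. The biases make preactivations nonzero and separate those of different neurons. A single path of nonzero weights makes a given output of a block strictly monotone, with nonzero derivative, in a given input. This gives the remaining conditions.

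These are finitely many conditions, each stating that a nonzero real analytic function of $(x,\theta^*,h^*)$ does not vanish. By Fubini's theorem, for almost every $x$ they all hold for almost every $(\theta^*,h^*)$. Fix such an $x$. Taking $t_\ell$ to be the average of the $\I_{T_{\ell,S}}$ over $S$, we see that almost every $(\theta^*,h^*)$ is a frame of level
\[
\Lambda=\frac1n\sum_{\ell=1}^{L+1}a_\ell n_\ell.
\]
If $n\ge Q$, then $\Lambda=Q/n$, and the second assertion follows from Proposition \ref{prop:frame} and Theorem \ref{thm:upper}.

\medskip\noindent\textbf{Step 3: Almost every label.}
Let $n<Q$. Either $n_\ell=n$ for some $\ell$, or $\Lambda=Q/n$. In both cases $\Lambda>1$. Let $O$ be the union of the balls that Proposition \ref{prop:frame} provides for all frames of level $\Lambda$. It is the union of countably many of them, so $O\subset\mathcal R$ almost surely.

Let $\Pi(\theta^*,h^*)=(f_{L+1}(\theta^*_{L+1},h^*_{Li}))_i$. By Step 2, $\Pi^{-1}(\R^n\setminus O)$ is null. Every $y\in\R^n$ has a preimage at which $\Pi$ is a submersion. Indeed, keep a single path of nonzero weights in the last block, and take its final weight so large that every $y_i$ is attained. The derivative in $h^*_{Li}$ is then nonzero for each $i$. In local coordinates near this preimage $\Pi$ is a projection, so $\R^n\setminus O$ is null near $y$ by Fubini's theorem. Hence $O$ has full measure.
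\end{proof}

\end{document}
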